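# Adaptive Multiscale Gradient Method for Ill-Conditioned Low-Rank Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a constant stepsize needs order $\kappa\log(1/\epsilon)$ iterations to factorize or recover a rank-$r$ matrix with condition number $\kappa$. Spectral stepsizes do better in experiments, but the known ways to remove the polynomial dependence on $\kappa$ change the search direction. We show that positive scalar stepsizes suffice when the rank is small. For fixed $r$, a linesearch-free rule solves symmetric matrix factorization from a small random start in $\mathcal O(\log^{r-1}\kappa\,\log(n\kappa/\epsilon))$ gradient steps. For matrix sensing it converges locally in $\mathcal O(\log^{r-1}\kappa\,\log(1/\epsilon))$ steps. With occasional small perturbations, it converges from every starting point in polylogarithmically many steps, even if the rank is overestimated. We prove a matching local lower bound for all stepsize sequences whose iterates stay near the solution. Among such sequences, the dependence on $\kappa$ can be made subpolynomial exactly when $r=o(\log\kappa)$.

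## 1 Introduction

Low-rank models are commonly fitted by optimizing over a factor of the unknown matrix [3]. We study the problem

$$\min_{X\in\mathbb R^{n\times r}} f(X):=\tfrac14\|\mathcal A(XX^\top-M)\|^2, \tag{1}$$

where $r\le n$, $\mathcal A$ is linear, and $M\succeq0$ has rank at most $r$. Let $\lambda_1\ge\dots\ge\lambda_r$ be the leading eigenvalues of $M$, and let $\kappa=\lambda_1/\lambda_r$. Problem (1) is called matrix sensing, or matrix factorization when $\mathcal A$ is the identity. The simplest method for it is

$$X_{k+1}=X_k-\alpha_k\nabla f(X_k). \tag{2}$$

With a constant stepsize, (2) converges locally in $\mathcal O(\kappa\log(1/\epsilon))$ iterations [4]. Known analyses of momentum give square-root savings [10]. The established remedy for large $\kappa$ is preconditioning: multiplying the gradient by $(X^\top X)^{-1}$, or by a damped version of it, removes $\kappa$ from the rate [6–9].

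Another approach keeps the direction in (2) and varies only $\alpha_k$. Li, Huang and Zhou [1], building on [22], incorporate the Barzilai–Borwein stepsize [2] into a linesearch-free nonconvex method, AdaBBNC. They report large gains over monotone rules on ill-conditioned matrix factorization from a small random start. Their theory is an $\mathcal O(\epsilon^{-2})$ stationarity bound, which does not address conditioning. Davis, Drusvyatskiy and Jiang [11] interleave short steps with Polyak steps and obtain local, nearly linear convergence when the rank is overestimated. Their constants depend on the conditioning of the instance.

The general theory of stepsize acceleration gives polynomial savings. Silver stepsizes reduce $\kappa$ to about $\kappa^{0.786}$ on strongly convex functions [12], which is optimal for predetermined schedules [13]. Long steps also attain $\mathcal O(\epsilon^{-7/4})$ on nonconvex functions with Lipschitz Hessian [14]; see also [15].

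Larger savings are known under additional structure. The Big-Step-Little-Step method of Kelner et al. [16] nests steps of different lengths. Its cost is polylogarithmic in the global condition number when the objective is a sum of a few well-conditioned, strongly convex functions acting on fixed orthogonal subspaces. Related schedules appear in stiff integration [17] and for bimodal spectra [18], and the stability of long steps under additive noise is studied in [19]. Problem (1) has no such decomposition. It is nonconvex, its Hessian eigenspaces move, and its stiff and flat directions interact.

This leaves open the question behind the experiments in [1]: how much of the ill-conditioning of (1) can scalar stepsizes remove?

### 1.1 Our Contributions

We determine the answer for matrix sensing up to a factor $C^r$. It is governed by

$$\Pi_\epsilon:=\prod_{i=1}^{r-1}\log\Big(1+\frac{\lambda_i+\epsilon}{\lambda_{i+1}+\epsilon}\Big),\qquad \Pi:=\Pi_0 .$$

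For $r\ge2$, the arithmetic–geometric mean inequality gives $\Pi_\epsilon\le\Pi\le\big(1+\frac{\log\kappa}{r-1}\big)^{r-1}$.

We propose an adaptive multiscale gradient method (AdaMS) of the form (2). It uses the nested ordering of [16, 17], with scales read from the current iterate. The main new tool is a stability estimate showing that this ordering tolerates arbitrary time-varying *relative* perturbations of the Hessian. The admissible perturbation size is independent of $\kappa$. Our results are as follows.

- One nested sweep of gradient steps achieves the decrease of a regularized Newton step, without convexity or separability (Theorem 1).
- For matrix sensing, AdaMS converges locally in $C^r\Pi\log(1/\epsilon)$ steps (Theorem 2).
- For matrix factorization, it converges globally from a small Gaussian start (Theorem 3).
- With perturbations near saddle points, it solves matrix sensing from every start, including when $\lambda_r=0$ (Theorem 4).
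- For every spectrum, there is a sensing instance on which all stepsize sequences that stay near the solution need $C^{-r}\Pi\log(1/\epsilon)$ steps (Theorem 5).

To our knowledge, these are the first bounds for iteration (2) on problem (1) that are subpolynomial in $\kappa$. Table 1 compares the local rates.

**Table 1.** Local iteration counts for matrix sensing with fixed rank $r$.

| Method | Scalar stepsizes only | Iterations |
|---|---|---|
| Constant stepsize [4] | yes | $\mathcal O(\kappa\log(1/\epsilon))$ |
| ScaledGD [6] | no | $\mathcal O(\log(1/\epsilon))$ |
| **AdaMS** | yes | $\mathcal O(\log^{r-1}\kappa\,\log(1/\epsilon))$ |
| **Lower bound** | yes | $\Omega(\log^{r-1}\kappa\,\log(1/\epsilon))$ |

The results concern the order of complexity in exact arithmetic. The constants are very large and have not been optimized. The upper bounds give no improvement when $r$ exceeds $\log\kappa$, as it does in the experiments of [1].

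### 1.2 Notation and Organization

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For $P\succ0$, let $\|v\|_P=\|P^{1/2}v\|$. Scalar functions, including maxima and minima, act on symmetric matrices through their eigenvalues. The singular values of $X$ are $\sigma_1\ge\dots\ge\sigma_r$. Logarithms are natural, and $C$ denotes absolute constants.

**Organization.** Section 2 describes the method. Section 3 proves the upper bounds, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Adaptive Multiscale Gradient Method

We impose the usual restricted isometry condition on (1).

**Assumption 1.** Every symmetric $Z$ of rank at most $2r$ satisfies $0.9\|Z\|^2\le\|\mathcal AZ\|^2\le1.1\|Z\|^2$.

This holds for the identity and, with high probability, for $Cnr$ normalized Gaussian measurements [24]. We measure accuracy by the residual

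$$\rho=\rho(X):=\|\mathcal A(XX^\top-M)\|=2\sqrt{f(X)}.$$

A long step makes progress in flat directions but amplifies errors in stiff ones. The following schedule damps all stiffer directions before each such step.

**Definition 1 (Sweep).** Given scales $s_1\ge\dots\ge s_m>0$, set

$$s_{m+1}=s_m,\qquad \kappa_i=s_i/s_{i+1},\qquad \ell_i=\lceil10\log(2\kappa_i)\rceil .$$

Let $\mathcal B_0$ be the empty sequence. Let $\mathcal B_i$ consist of $\mathcal B_{i-1}$ followed by $\ell_i$ repetitions of $(1/s_i,\mathcal B_{i-1})$. A *sweep* is a run of gradient descent with the stepsizes $\mathcal B_m=(\alpha_0,\dots,\alpha_{K-1})$.

**Definition 2 (Compatibility).** A symmetric matrix $H$ is *compatible* with the scales if its spectrum lies in

$$[-20^{-m}s_m,\ s_m]\ \cup\ \bigcup_{i=1}^m[s_i/5,\ s_i].$$

Its *metric* is $P=\max\{H,s_m\}$.

Throughout, $\Gamma=10^{4m}$. For problem (1) we take $m=r$, $\Lambda=\Gamma^4$, and

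$$s_i=3\sigma_i(X)^2+\Lambda\rho(X),\qquad i=1,\dots,r. \tag{3}$$

**Algorithm 1 (AdaMS).** Given $X$ and $\epsilon>0$, repeat while $\rho(X)>\epsilon$:

1. Compute the scales (3).
2. Replace $X$ by the endpoint of one sweep started at $X$.

**Remark 1.** Each sweep requires one function value and the eigenvalues of the $r\times r$ matrix $X^\top X$. No step is rejected, and the spectrum of $M$ is not an input. The metric $P$ appears only in the analysis. Damping in proportion to the residual follows the preconditioned method of [7].

## 3 Convergence Analysis

We begin with the cost and the total stepsize of a sweep.

**Proposition 1 (Size of a sweep).**

(i) For any scales, $\ell_i+1\le10\kappa_i$, $\;0.9^{\ell_i}\le1/(2\kappa_i)$, and $1/s_m\le\sum_k\alpha_k\le20^m/s_m$.

(ii) Under Assumption 1, if $\rho(X)\ge\epsilon>0$, the scales (3) satisfy $s_i/s_j\le2(\lambda_i+\epsilon)/(\lambda_j+\epsilon)$ for $i<j$. The sweep then has $K\le33^r\Pi_\epsilon$ steps.

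*Proof.* The first two bounds follow from $\log(2x)\le x-0.3$ and $0.9\le e^{-1/10}$. Let $t_i$ be the sum of $\mathcal B_i$. Since $t_i=(\ell_i+1)t_{i-1}+\ell_i/s_i$, we have $t_is_{i+1}\le10(t_{i-1}s_i+1)$. Hence $t_is_{i+1}\le20^i$. The sweep contains the step $1/s_m$, which completes (i).

Weyl's inequality gives $|\sigma_i^2-\lambda_i|\le2\rho$. Thus $s_i$ lies between $3\lambda_i+(\Lambda-6)\rho$ and twice that number. The ratio bound follows because $(\lambda_i+x)/(\lambda_j+x)$ is nonincreasing in $x$. Finally, $K+1=\prod_i(\ell_i+1)$, $\ell_r=7$, and $10\log(4x)+2\le33\log(1+x)$ for $x\ge1$. ∎

On a quadratic, $\mathcal B_i$ acts through the polynomial $p_i(\mu)=\prod_{\alpha\in\mathcal B_i}(1-\alpha\mu)$. Put $q_i(\mu)=(1-\mu/s_i)p_{i-1}(\mu)$, so that $p_i=p_{i-1}q_i^{\ell_i}$. We also write $p=p_m$ and define the polynomial $h(\mu)=(1-p(\mu))/\mu$.

**Lemma 1.** Let $\mu$ be an eigenvalue of a compatible matrix, and let $0\le i\le m$.

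(i) If $\mu\le s_{i+1}$, every subproduct of the factors of $p_i(\mu)$ lies in $[0,3]$. It lies in $[0,1]$ if also $\mu\ge0$.

(ii) If $\mu>s_{i+1}$, then $i\ge1$ and

$$|p_{i-1}(\mu)|\le s_i/\mu,\qquad |q_i(\mu)|\le0.8,\qquad |p_i(\mu)|\le s_{i+1}/(2\mu).$$

*Proof.* In (i), each factor lies in $[0,1]$ when $\mu\ge0$. When $\mu<0$, every subproduct lies between $1$ and $\exp(|\mu|\sum_k\alpha_k)\le e$.

We prove (ii) by induction on $i$. No eigenvalue exceeds $s_1$. If $s_{i+1}<\mu\le s_i$, compatibility gives $\mu\ge s_i/5$. Then $p_{i-1}(\mu)\in[0,1]$ and $q_i(\mu)\in[0,0.8]$. If $\mu>s_i$, the induction hypothesis gives $|p_{i-1}(\mu)|\le s_i/(2\mu)$, and so $|q_i(\mu)|\le1/2$. In both cases $|p_i(\mu)|\le0.8^{\ell_i}s_i/\mu\le s_{i+1}/(2\mu)$. ∎

The next estimate is the core of the analysis. Its perturbations may change at every step and may couple all eigenspaces of $H$.

**Lemma 2 (Relative stability).** Let $H$ be compatible, with metric $P$. Along a sweep, let

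$$v_{k+1}=\big(I-\alpha_k(H+P^{1/2}\Delta_kP^{1/2})\big)v_k,$$

where the $\Delta_k$ are real or complex matrices with $\|\Delta_k\|_{\rm op}\le\eta\le1/\Gamma$. Then

$$\sum_{k<K}\alpha_k\|v_k\|_P\le\Gamma\|v_0\|_{P^{-1}}, \tag{4}$$

$$\|v_K-p(H)v_0\|\le\Gamma\eta\|v_0\|, \tag{5}$$

$$\Big\|\sum_{k<K}\alpha_kv_k-h(H)v_0\Big\|_P\le2\Gamma^2\eta\|v_0\|_{P^{-1}}. \tag{6}$$

*Proof.* The vectors $w_k=P^{1/2}v_k$ satisfy $w_{k+1}=(I-\alpha_kH)w_k-\alpha_kP\Delta_kw_k$. Define

$$\Omega_i=\min\{1,P/s_i\},\qquad \Theta_i=\min\{1,s_iP^{-1}\}.$$

These matrices commute with $H$, and $\Theta_iP/s_i=\Omega_i$.

We claim that any copy of $\mathcal B_i$ with input $w$ has output $p_i(H)w+\Omega_{i+1}\xi$, where

$$\|\xi\|\le10^{4i}\eta\|\Theta_{i+1}w\|,\qquad \sum_{k\text{ in this copy}}\alpha_k\|w_k\|\le\frac{10^{4i}}{s_{i+1}}\|\Theta_{i+1}w\|. \tag{7}$$

This is trivial for $i=0$. Assume it for $i-1$, and set $\omega=10^{4(i-1)}\eta\le10^{-4}$.

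*One repetition.* A step of size $1/s_i$ sends $u$ to $u'=(I-H/s_i)u-(P/s_i)\Delta_ku$. Since $\|\Theta_i(I-H/s_i)\|_{\rm op}\le2$, we have $\|\Theta_iu'\|\le3\|u\|$. Lemma 1 gives $|p_{i-1}(H)|\preceq3\Theta_i$, and hence $|p_{i-1}(H)|P/s_i\preceq3\Omega_i$. By the induction hypothesis, $(1/s_i,\mathcal B_{i-1})$ therefore maps $u$ to

$$q_i(H)u+\Omega_i\xi,\qquad \|\xi\|\le(3\eta+3\omega)\|u\|\le6\omega\|u\|.$$

*All repetitions.* Normalize $\|\Theta_{i+1}w\|=1$, so that $\|\Theta_iw\|\le\kappa_i$. Let $u_0$ be the output of the initial copy of $\mathcal B_{i-1}$, and let $u_j$ be the output after $j$ repetitions. Then

$$u_0=p_{i-1}(H)w+\Omega_i\xi_0,\qquad u_j=q_i(H)u_{j-1}+\Omega_i\xi_j,$$

with $\|\xi_0\|\le\omega\kappa_i$ and $\|\xi_j\|\le6\omega\|u_{j-1}\|$. Unrolling the recursion gives

$$u_j=q_i(H)^jp_{i-1}(H)w+\Omega_{i+1}z_j,\qquad z_j=\sum_{l=0}^jq_i(H)^{j-l}\Omega_{i+1}^{-1}\Omega_i\xi_l .$$

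Put $b_j=3+0.9^j\kappa_i$. Apply Lemma 1 separately to the eigenvalues above $s_{i+1}$ and to the remaining ones. For $j\le\ell_i$, this yields

$$\|q_i(H)^jp_{i-1}(H)w\|\le b_j,\qquad \|q_i(H)^j\Omega_{i+1}^{-1}\Omega_i\|_{\rm op}\le0.8^j+3/\kappa_i .$$

Summing geometric series and using Proposition 1, we also have

$$\sum_{l\le j}0.8^{j-l}b_l\le9b_j,\qquad \sum_{l\le\ell_i}b_l\le40\kappa_i .$$

Suppose $\|u_l\|\le2b_l$ for all $l<j$. Then $\|\xi_l\|\le14\omega b_l$ for $l\le j$, and so

$$\|z_j\|\le14\omega(9b_j+120)\le700\omega b_j\le b_j .$$

Thus $\|u_j\|\le2b_j$, and both bounds hold for every $j\le\ell_i$. Since $b_{\ell_i}\le3.5$, we get $\|z_{\ell_i}\|\le2450\omega$. This proves the first bound in (7). The sum in (7) is at most

$$\frac{10^{4(i-1)}}{s_i}\Big(\kappa_i+4\sum_{j<\ell_i}\|u_j\|\Big)\le\frac{321\cdot10^{4(i-1)}}{s_{i+1}},$$

which completes the induction.

*Conclusion.* For $i=m$ we have $\Omega_{m+1}=I$ and $\|\Theta_{m+1}w_0\|=s_m\|v_0\|_{P^{-1}}$. Hence (7) gives (4). Together with $P\succeq s_mI$, it also gives (5).

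For (6), replace every $\Delta_k$ by $z\Delta_k$ with $z\in\mathbb C$. The sum $\varphi(z)=\sum_k\alpha_kv_k(z)$ is a polynomial in $z$, and $\varphi(0)=h(H)v_0$ by telescoping. This settles the case $\eta=0$. Otherwise, (4) gives $\|\varphi(z)-\varphi(0)\|_P\le2\Gamma\|v_0\|_{P^{-1}}$ on the disk $|z|\le1/(\Gamma\eta)$. The Schwarz lemma at $z=1$ gives (6). ∎

We can now compare a sweep with the regularized Newton step $-P^{-1}\nabla f(x)$.

**Theorem 1.** Let $f$ be any twice continuously differentiable function on a Euclidean space. Let $H$ be compatible, with metric $P$, and put $\gamma=\|\nabla f(x)\|_{P^{-1}}$. Suppose that

$$\|P^{-1/2}(\nabla^2f(y)-H)P^{-1/2}\|_{\rm op}\le\frac1{100\Gamma^2}\quad\text{whenever }\|y-x\|_P\le\Gamma\gamma .$$

Then the sweep from $x$ stays in this ball, and its endpoint satisfies $f(x^+)\le f(x)-\gamma^2/4$.

*Proof.* The gradients along the sweep satisfy $g_{k+1}=(I-\alpha_kH_k)g_k$, where $H_k$ is the average Hessian on $[x_k,x_{k+1}]$. Suppose $x_0,\dots,x_k$ lie in the ball. Apply (4) with the actual perturbations before step $k$ and zero perturbations afterwards. This gives

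$$\|x_{k+1}-x\|_P\le\sum_{j\le k}\alpha_j\|g_j\|_P\le\Gamma\gamma .$$

By induction, the whole sweep stays in the ball.

By (6), $x^+-x=d+d'$ with $d=-h(H)g_0$ and $\|d'\|_P\le\gamma/50$. Let $Q(u)=\langle g_0,u\rangle+\frac12\langle u,Hu\rangle$. Then

$$Q(d)=-\tfrac12\langle g_0,h(H)(I+p(H))g_0\rangle,\qquad \nabla Q(d)=p(H)g_0 .$$

Every eigenvalue $\m$ of $H$ satisfies

$$h(\mu)(1+p(\mu))=\frac{1-p(\mu)^2}{\mu}\ge\frac{3}{4\max\{\mu,s_m\}} .$$

Indeed, $|p(\mu)|\le1/2$ if $\mu>s_m$. If $0<\mu\le s_m$, then $0\le p(\mu)\le1-\mu/s_m$. If $\mu<0$, then $p(\mu)\ge1+|\mu|/s_m$. The case $\mu=0$ follows by continuity.

Thus $Q(d)\le-3\gamma^2/8$. Using $\|p(H)\|_{\rm op}\le3$, $H\preceq P$ and Taylor's formula, we obtain

$$f(x^+)-f(x)\le\Big(-\frac38+\frac3{50}+\frac1{5000}+\frac1{200}\Big)\gamma^2\le-\frac{\gamma^2}4 .\qquad∎$$

From now on, $f$ is the objective (1) and Assumption 1 holds. Write $E=XX^\top-M$ and $J_XD=XD^\top+DX^\top$. Differentiation gives

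$$\langle\nabla f(X),D\rangle=\tfrac12\langle\mathcal AE,\mathcal AJ_XD\rangle,\qquad \nabla^2f(X)[D,D]=\tfrac12\|\mathcal AJ_XD\|^2+\langle\mathcal AE,\mathcal A(DD^\top)\rangle. \tag{8}$$

The hypotheses of Theorem 1 turn out to hold at every nonoptimal point.

**Lemma 3.** Let $\rho=\rho(X)>0$. Then $H=\nabla^2f(X)$ is compatible with the scales (3), and its metric satisfies

$$\tfrac14\|J_XD\|^2\le\|D\|_P^2\le\|J_XD\|^2+2s_r\|D\|^2,\qquad \gamma:=\|\nabla f(X)\|_{P^{-1}}\le2\rho. \tag{9}$$

If $\|Y-X\|_P\le s_r$, then

$$\|YY^\top-XX^\top\|\le3\|Y-X\|_P,\qquad \|P^{-1/2}(\nabla^2f(Y)-H)P^{-1/2}\|_{\rm op}\le\frac{10\|Y-X\|_P}{s_r}. \tag{10}$$

The sweep from $X$ stays within $P$-distance $\Gamma\gamma$ of $X$, and its endpoint satisfies

$$\rho(X^+)^2\le\rho^2-\gamma^2. \tag{11}$$

*Proof.* In singular-vector coordinates for $X$,

$$\tfrac12\|J_XD\|^2=\sum_{i\le r}2\sigma_i^2D_{ii}^2+\sum_{i<j\le r}(\sigma_iD_{ji}+\sigma_jD_{ij})^2+\sum_{j\le r<i}\sigma_j^2D_{ij}^2 .$$

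The eigenvalues of this form lie in $\{0\}\cup\bigcup_i[\sigma_i^2,2\sigma_i^2]$. The last term in (8) has magnitude at most $2\rho\|D\|^2$. By the Courant–Fischer theorem, each eigenvalue $\mu$ of $H$ lies in $[-2\rho,2\rho]$ or in some interval $[0.9\sigma_i^2-2\rho,\,2.2\sigma_i^2+2\rho]$.

In particular, $\mu\ge-2\rho\ge-20^{-r}s_r$. If $\mu>s_r\ge\Lambda\rho$, then for the corresponding $i$,

$$\mu\le s_i\le\tfrac{10}3(\mu+2\rho)+\Lambda\rho\le5\mu .$$

This proves compatibility.

The norm comparisons in (9) follow from (8), $P\succeq s_rI$, and $H\preceq P\preceq H+(2\rho+s_r)I$. The first formula in (8) then gives $\gamma\le2\rho$.

Let $U=Y-X$ and $\tau=\|U\|_P/s_r\le1$. Since $\|U\|^2\le\|U\|_P^2/s_r$, we have $\|J_XU+UU^\top\|\le3\|U\|_P$. For $\|D\|_P=1$, we have $\|J_XD\|\le2$ and $\|J_UD\|\le2\tau$. The two terms of the Hessian in (8) therefore change by at most $0.55(8\tau+4\tau^2)$ and $3.3\tau$. This proves (10).

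On the ball of radius $\Gamma\gamma$, the second bound in (10) is at most $20\Gamma/\Lambda\le1/(100\Gamma^2)$. Theorem 1 now gives the remaining claims. ∎

To bound $\gamma$ from below, we use the direction to a suitably rotated solution. The following computation is due to [4, 5]; we include it in the form needed here.

**Lemma 4.** In the setting of Lemma 3, there is a matrix $D$ such that

$$\|D\|^2\le1.5\sqrt r\rho,\qquad \sigma_r^2\|D\|^2\le3\rho^2,\qquad \|D\|_P^2\le27\rho^2+2\Lambda\rho\|D\|^2, \tag{12}$$

$$\langle\nabla f(X),D\rangle\ge\tfrac12\rho(\rho-1.05\|D\|^2),\qquad \langle D,HD\rangle\le4\langle\nabla f(X),D\rangle-\tfrac14\rho^2. \tag{13}$$

*Proof.* By polar decomposition, choose $Y\in\mathbb R^{n\times r}$ with $YY^\top=M$ and $X^\top Y$ symmetric positive semidefinite. Put $D=X-Y$ and $V=X+Y$. Then $E=\frac12(VD^\top+DV^\top)$ and $V^\top D$ is symmetric, so

$$2\|E\|^2=\operatorname{tr}(V^\top VD^\top D)+\|V^\top D\|^2 .$$

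We have $V^\top V\succeq D^\top D$ and $V^\top V\succeq X^\top X$. Hence both $\|DD^\top\|^2$ and $\sigma_r^2\|D\|^2$ are at most $2\|E\|^2\le2\rho^2/0.9$. This gives the first two bounds in (12). Moreover, $J_XD=E+DD^\top$ has norm at most $3\rho$, so (9) gives the third.

With $a=\mathcal AE$ and $b=\mathcal A(DD^\top)$, formula (8) becomes

$$\langle\nabla f(X),D\rangle=\tfrac12(\rho^2+\langle a,b\rangle),\qquad \langle D,HD\rangle=4\langle\nabla f(X),D\rangle+\tfrac12\|b\|^2-\tfrac32\rho^2 .$$

Now (13) follows from $\|b\|\le1.05\|D\|^2$ and $\|b\|^2\le\frac{22}9\rho^2$. ∎

When $\lambda_r>0$, we call $\{X:\rho(X)\le\lambda_r/20\}$ the *basin*.

**Theorem 2 (Local rate).** Let $X_0$ lie in the basin, and let $0<\epsilon\le\lambda_r$. Algorithm 1 stops within $900(\Lambda+\log(\lambda_r/\epsilon))$ sweeps. Each sweep has at most $33^r\Pi$ gradient steps.

*Proof.* By (11), every sweep starts in the basin, where $\sigma_r^2\ge\lambda_r/2$. Lemma 4 gives $\|D\|^2\le6\rho^2/\lambda_r$ and $\langle\nabla f(X),D\rangle\ge\rho^2/4$. Consequently,

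$$\gamma^2\ge\frac{\langle\nabla f(X),D\rangle^2}{\|D\|_P^2}\ge\frac{\rho^2}{432(1+\Lambda\rho/\lambda_r)} .$$

By (11), each sweep multiplies $\rho$ by at most $1-1/(864(1+\Lambda\rho/\lambda_r))$. It therefore lowers $\log(\rho/\epsilon)+\Lambda\rho/\lambda_r$ by at least $1/864$. This quantity is positive until termination, and initially it is at most $\log(\lambda_r/\epsilon)+\Lambda/20$. Proposition 1 bounds the length of each sweep. ∎

For matrix factorization, the unmodified iteration also finds the basin.

**Theorem 3 (Global rate for factorization).** There is an absolute constant $C$ with the following property. Let $\mathcal A$ be the identity and $\lambda_r>0$. Let $X_0=\zeta\sqrt{\lambda_1}\,G$, where $G$ has independent standard Gaussian entries and $0<\zeta\le(2n\kappa)^{-C^r}$. With probability at least $1-1/n$, Algorithm 1 stops or enters the basin within $7r\Lambda\log(1/\zeta)$ sweeps.

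In particular, for fixed $r$, $\epsilon\le\lambda_r$ and $\zeta=(2n\kappa)^{-C^r}$, the total number of gradient steps is

$$\mathcal O\big(\log^{r-1}(2\kappa)\,\log(2n\lambda_1/\epsilon)\big).$$

*Proof.* By scaling, assume $\lambda_1=1$. Let the orthonormal columns of $U$ and $U_\perp$ span the range and kernel of $M$. As in analyses of small initialization [21], split $X$ into $S=U^\top X$ and $N=U_\perp^\top X$. We will show that each sweep either reduces the residual appreciably or increases $|\det S|$.

Set $z=2n^3$, $L=\log(1/\zeta)$ and $\beta=1/(1000r)$.

*Step 1: initialization.* With probability at least $1-1/n$,

$$\|G\|\le z,\qquad \sigma_{\min}(U^\top G)\ge1/z .$$

The first inequality fails with probability at most $nr/z^2$, by Markov's inequality. If the second fails, some column of $U^\top G$ is within $\sqrt r/z$ of the span of the others. That has probability at most $r^{3/2}/z$. Assume both inequalities hold. Then $\rho(X_0)\le2\sqrt r$.

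Consider only sweeps starting outside the basin. For these, $\rho>1/(20\kappa)$ and $\sigma_r^2\le21\rho$, so $\Lambda\rho\le s_r\le2\Lambda\rho$. Call a sweep *active* if $\gamma>\rho/\Lambda$, and *idle* otherwise. By (11), the number of active sweeps is at most

$$a=1+2\Lambda^2\log(40\sqrt r\kappa).$$

For a sufficiently large absolute constant $C$, the hypothesis on $\zeta$ ensures

$$L\ge100\max\{a,\log z\},\qquad 32r\Gamma^3\kappa^2\zeta^{0.7}\le\beta/(20\kappa). \tag{14}$$

We prove by induction that, at the start of each sweep,

$$\|N\|\le\zeta^{0.9},\qquad \sigma_{\min}(S)\ge\zeta^{1.1}. \tag{15}$$

This holds initially by (14).

*Step 2: an arbitrary sweep.* Let the subscript $k$ denote iterates within a sweep from $X$, and assume (15) at $X$. Since $\nabla f(X_k)=E_kX_k$, we have

$$N_{k+1}=N_k(I-\alpha_kX_k^\top X_k),\qquad S_{k+1}=(I-\alpha_kF_k)S_k,$$

where $F_k=U^\top E_kU+S_kN_k^\top N_kS_k^{-1}$ as long as $S_k$ is invertible.

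The matrix $\widetilde H=X^\top X$ is compatible with (3), because $\sigma_i^2>s_r$ implies $s_i\le4\sigma_i^2$. Its metric $\widetilde P$ satisfies

$$\|X\widetilde P^{-1/2}\|_{\rm op}\le1,\qquad \|(X_k-X)\widetilde P^{-1/2}\|_{\rm op}\le\Gamma\gamma/s_r .$$

Thus Lemma 2 applies to each row of $N_k$, with $\eta=3\Gamma\gamma/s_r\le1/\Gamma$. Since $\|p(\widetilde H)\|_{\rm op}\le1$ and $\alpha_k\ge1/s_1$, estimates (5) and (4) give

$$\|N^+\|\le(1+3\Gamma^2\gamma/s_r)\|N\|\le2\|N\|,\qquad \|N_k\|\le\Gamma\frac{s_1}{s_r}\|N\|\le2\Gamma\kappa\|N\|. \tag{16}$$

By (10), $\|E_k-E\|\le3\Gamma\gamma$, and hence $\|S_k\|_{\rm op}\le4r\Gamma$. As long as $\sigma_{\min}(S_k)\ge\zeta^{1.1}/2$, estimates (14)–(16) imply

$$\|F_k-U^\top EU\|_{\rm op}\le3\Gamma\gamma+\beta\rho. \tag{17}$$

In particular, $\|F_k\|_{\rm op}\le8\Gamma\rho$. Moreover, $8\Gamma\rho\sum_k\alpha_k\le8\Gamma^2/\Lambda\le1/2$. Induction on $k$ shows that every partial product of the matrices $I-\alpha_kF_k$ has smallest singular value at least $1/2$. So (17) holds throughout the sweep, and

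$$\sigma_{\min}(S^+)\ge\tfrac12\sigma_{\min}(S),\qquad |\det S^+|\ge2^{-r}|\det S|. \tag{18}$$

*Step 3: an idle sweep.* By (9), $\|D\|_P^2\le4\operatorname{tr}(D(X^\top X+s_rI)D^\top)$ for every $D$. Passing to dual norms gives

$$\gamma^2\ge\tfrac14\operatorname{tr}\big(E\,\psi(XX^\top)E\big),\qquad \psi(x)=\frac{x}{x+s_r} .$$

The function $\psi$ is operator monotone on $(-s_r,\infty)$, and $XX^\top\succeq E\succ-s_rI$. Testing on an eigenvector of $E$ with eigenvalue $\mu>0$ yields

$$\gamma^2\ge\mu^2\psi(\mu)/4\ge\mu^3/(8s_r).$$

In an idle sweep, therefore, $\mu\le(16/\Lambda)^{1/3}\rho\le\beta\rho$.

The matrix $E$ has at most $r$ positive eigenvalues, and its nuclear norm is at least $\rho$. Also $U_\perp^\top EU_\perp\succeq0$. Hence

$$\operatorname{tr}(U^\top EU)\le\operatorname{tr}E\le-(1-2r\beta)\rho .$$

The right side of (17) is now at most $2\beta\rho$. It follows that

$$\operatorname{tr}F_k\le-0.99\rho,\qquad \|F_k\|_{\rm op}\le2\rho,\qquad \tfrac12(F_k+F_k^\top)\preceq3\beta\rho I .$$

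Using $\alpha_k\rho\le1/\Lambda$, we obtain

$$\log|\det(I-\alpha_kF_k)|\ge-\alpha_k\operatorname{tr}F_k-r\alpha_k^2\|F_k\|_{\rm op}^2\ge\alpha_k\rho/2$$

and $\sigma_{\min}(I-\alpha_kF_k)\ge1-3\beta\alpha_k\rho$. Put $\tau=\rho\sum_k\alpha_k$, so that $\tau\ge\rho/s_r\ge1/(2\Lambda)$. Together with (16), these bounds give

$$|\det S^+|\ge e^{\tau/2}|\det S|,\qquad \sigma_{\min}(S^+)\ge e^{-4\beta\tau}\sigma_{\min}(S),\qquad \|N^+\|\le e^{\beta\tau}\|N\|. \tag{19}$$

*Step 4: counting.* Let $\mathcal T$ be the sum of $\tau$ over the idle sweeps completed so far. At every sweep endpoint, $\|S\|_{\rm op}^2\le1+2\sqrt r\le z^2$. Thus (18) and (19) imply

$$r\log z\ge\log|\det S|\ge-r(L+\log z+a)+\mathcal T/2 .$$

By (14), $\mathcal T\le3rL$. Consequently,

$$\log\|N\|\le-L+\log z+a+\beta\mathcal T\le-0.9L,$$

$$\log\sigma_{\min}(S)\ge-L-\log z-a-4\beta\mathcal T\ge-1.1L .$$

This closes the induction (15). There are at most $2\Lambda\mathcal T\le6r\Lambda L$ idle sweeps and at most $a\le L$ active sweeps. Theorem 2 and Proposition 1 give the total step count. ∎

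An arbitrary starting point may be a saddle, which no stepsize can leave. To cover all starting points and all sensing operators, we add small random perturbations as in [20].

**Algorithm 2 (Perturbed AdaMS).** Repeat while $\rho=\rho(X)>\epsilon$:

1. Compute (3) and run one sweep. If $\rho(X^+)^2\le(1-\Lambda^{-2})\rho^2$, replace $X$ by $X^+$ and skip steps 2 and 3.
2. Set $T=\lceil\Lambda^3\log(2ns_1/s_r)\rceil$. Draw $\Xi$ uniformly from the Frobenius ball of radius $b=\rho/(T^4\sqrt{s_1})$ centered at zero.
3. From $X+\Xi$, run up to $T$ sweeps with the same scales. Replace $X$ by the first endpoint $Y$ with $\rho(Y)^2\le(1-T^{-3})\rho^2$. If there is none, keep $X$.

**Theorem 4 (Global rate for sensing).** Let $X_0$ be arbitrary, let $0<\epsilon<\rho(X_0)$, and allow $\lambda_r=0$. Put $\kappa_\epsilon=(\lambda_1+\epsilon)/(\lambda_r+\epsilon)$. The expected number of gradient steps of Algorithm 2, including discarded ones, is at most

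$$C^r\,\Pi_\epsilon\,\log^4(2n\kappa_\epsilon)\,\log\frac{2\rho(X_0)}{\epsilon}.$$

*Proof.* We show that step 3 succeeds with probability at least $1/2$ whenever it is reached. Let $H$ and $P$ be the Hessian and its metric at $X$.

*Negative curvature.* If the test in step 1 fails, (11) gives $\gamma<\rho/\Lambda$. The direction in Lemma 4 satisfies

$$s_r\|D\|^2\le\|D\|_P^2\le4\sqrt r\Lambda\rho^2 .$$

Hence $\langle\nabla f(X),D\rangle\le\rho^2/32$, and (13) gives $\langle D,HD\rangle\le-\rho^2/8$. The smallest eigenvalue $\mu$ of $H$ is therefore at most $-s_r/\Lambda^2$. Let $u$ be a corresponding unit eigenvector. By Lemma 1,

$$\theta:=p(\mu)=\|p(H)\|_{\rm op}\ge1+\Lambda^{-2}.$$

*Failed attempts stay close to $X$.* We have $\|\Xi\|_P\le\rho/T^4$, so (10) gives $\rho(X+\Xi)^2\le(1+T^{-3})\rho^2$.

Suppose sweep $j$ starts at $Y$ with $\|Y-X\|_P\le\rho$. By (9) and (10), $\gamma_j:=\|\nabla f(Y)\|_{P^{-1}}\le4\rho$. The ball required by Theorem 1 then lies within $P$-distance $5\Gamma\rho$ of $X$. On it, the relative Hessian error is at most $50\Gamma/\Lambda\le1/(100\Gamma^2)$, so Theorem 1 applies.

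In a failed attempt, summing the decreases gives $\sum_j\gamma_j^2\le2T^{-3}\rho^2$. By the Cauchy–Schwarz inequality, all iterates so far are within $P$-distance

$$\rho T^{-4}+\Gamma\sum_j\gamma_j\le2\Gamma\rho/T\le\rho$$

of $X$. By induction, this holds for all $T$ sweeps. On the ball of radius $2\Gamma\rho/T$, the relative Hessian error $\eta$ satisfies $\Gamma\eta\le20\Gamma^2/(\Lambda T)\le1/(4T)$.

*Few attempts fail.* Following the coupling argument of [20], consider two failed attempts whose perturbations differ by $tu$. They use the same stepsizes. Their difference therefore obeys the recursion of Lemma 2, with Hessians averaged between the two trajectories. By (5), each sweep multiplies the difference by a matrix within $1/(4T)$ of $p(H)$. The final difference has norm at least

$$\big(2\theta^T-(\theta+\tfrac1{4T})^T\big)|t|\ge\tfrac12\theta^T|t| .$$

It also has norm at most $2\rho/\sqrt{s_r}$. Thus the set of failing perturbations meets each line parallel to $u$ in a set of diameter at most $4\rho\theta^{-T}/\sqrt{s_r}$.

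The ratio of the volumes of the unit balls in dimensions $nr-1$ and $nr$ is at most $\sqrt{nr}$. By the choice of $T$, the failure probability is at most

$$\frac{\sqrt{nr}}{b}\cdot\frac{4\rho\theta^{-T}}{\sqrt{s_r}}\le4T^4\,\frac{ns_1}{s_r}\,e^{-T/(2\Lambda^2)}\le\frac12 .$$

*Counting.* By Proposition 1, $T\le T_*:=2\Lambda^3\log(4n\kappa_\epsilon)$. Each outer iteration uses at most $T_*+1$ sweeps and never increases $\rho$. With conditional probability at least $1/2$, it multiplies $\rho^2$ by at most $1-T_*^{-3}$. The expected number of sweeps is thus at most

$$2(T_*+1)\big\lceil2T_*^3\log(\rho(X_0)/\epsilon)\big\rceil .$$

Each sweep has at most $33^r\Pi_\epsilon$ steps. ∎

## 4 A Matching Lower Bound

We now show that $\Pi$ is an intrinsic cost of scalar stepsizes. The stepsizes below may be negative and may be chosen with full knowledge of the instance. Logarithmic potentials were used for multiscale quadratics in [16]. Here we apply them to the exact nonlinear iteration.

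**Theorem 5.** Fix $\lambda_1\ge\dots\ge\lambda_r>0$ and $0<\epsilon<\lambda_r/(200\sqrt r)$. Put

$$\mathcal L=\log\frac{\lambda_r}{200\sqrt r\,\epsilon},\qquad K_*=140^{-r}\,\Pi\,\mathcal L .$$

In dimension $n=r(\lceil K_*\rceil+1)$, there is an instance of (1) with this spectrum that satisfies Assumption 1, together with a point $X_0$ in its basin, for which the following holds.

Let $X_0,\dots,X_K$ follow (2) with arbitrary real stepsizes. Suppose that, for every $i$ and $k$, column $i$ of $X_k$ has squared norm in $[\lambda_i/4,4\lambda_i]$. If $\rho(X_K)\le\epsilon$, then $K\ge K_*$.

*Proof.* Let $d=\lceil K_*\rceil$. Index the rows by pairs $(i,j)$ with $1\le i\le r$ and $0\le j\le d$, and let $e_{ij}$ be the corresponding basis vectors. Define

$$w_0=1,\qquad w_j=1+\frac1{25}\cos\frac{(2j-1)\pi}{2d}\quad(1\le j\le d).$$

Let $W$ be diagonal, with entry $w_j$ in row $(i,j)$. Take

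$$\mathcal AZ=W^{1/2}ZW^{1/2},\qquad M=\sum_i\lambda_ie_{i0}e_{i0}^\top .$$

Assumption 1 holds because $0.96^2\ge0.9$ and $1.04^2\le1.1$.

With $\epsilon_0=\lambda_r/(50\sqrt r)$, let column $i$ of $X_0$ be

$$\sqrt{\lambda_i}\,e_{i0}+\frac{\epsilon_0}{\sqrt{d\lambda_i}}\sum_{j=1}^de_{ij}.$$

Then $\|X_0X_0^\top-M\|^2\le3r\epsilon_0^2$, so $X_0$ lies in the basin.

Since $\nabla f(X)=W(XX^\top-M)WX$, column $x_{i,k}$ of $X_k$ remains supported on the rows $(i,\cdot)$. For $j\ge1$, step $k$ multiplies its entry $(i,j)$ by $1-\alpha_kc_{i,k}w_j$, where

$$c_{i,k}=x_{i,k}^\top Wx_{i,k}\in[\lambda_i/5,5\lambda_i].$$

Put $Q_i(w)=\prod_{k<K}(1-\alpha_kc_{i,k}w)$. The rows $(i,1),\dots,(i,d)$ of $X_KX_K^\top-M$ together have norm at most $2\epsilon$, and $\|x_{i,K}\|\ge\sqrt{\lambda_i}/2$. It follows that

$$\frac1d\sum_{j=1}^dQ_i(w_j)^2\le(4\epsilon/\epsilon_0)^2=e^{-2\mathcal L}.$$

We may assume $K<d$. By Gauss–Chebyshev quadrature, the left side then equals $\int Q_i^2\,d\nu$, where $\nu$ is the arcsine probability measure on $[0.96,1.04]$. Jensen's inequality yields

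$$\sum_{k<K}I(\alpha_kc_{i,k})\le-\mathcal L,\qquad I(t):=\int\log|1-tw|\,d\nu(w). \tag{20}$$

The arcsine measure of an interval of length $l$ satisfies $\int\log|w-z|\,d\nu(w)\ge\log(l/4)$ for every real $z$. Hence $I(t)\ge\log(|t|/50)$. For $|t|\le1/4$, we also have $I(t)\ge-4|t|$. Combining the two ranges gives

$$I(t)\ge\log(1+5|t|)-\min\{28|t|,7\}.$$

Define $T_i=\sum_{k<K}\min\{|\alpha_k|\lambda_i,1\}$. Inserting the last bound into (20), we find

$$140\,T_i\ge\mathcal L+\sum_{k<K}\log(1+|\alpha_k|\lambda_i).$$

In particular, $T_r\ge\mathcal L/140$. Concavity and monotonicity give $\log(1+Ru)\ge\min\{u,1\}\log(1+R)$ for $R,u\ge0$. Therefore

$$140\,T_i\ge T_j\log(1+\lambda_i/\lambda_j)\qquad(i<j). \tag{21}$$

Applying (21) to consecutive indices gives $K\ge T_1\ge140^{-r}\Pi\mathcal L$. ∎

**Remark 2.** On this instance, the column condition holds whenever $\rho(X_k)\le\lambda_r/3$. It therefore covers every method of the form (2) that stays in the initial sublevel set. This includes Armijo's rule and Barzilai–Borwein steps with the nonmonotone linesearch of [23].

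It also covers Algorithm 1, whose sweeps start in the basin and move by at most $2\Gamma\rho/\sqrt{s_r}\le\sqrt{\lambda_r}/10$. The theorem makes no claim about trajectories with large excursions, or about the special case where $\mathcal A$ is the identity.

**Remark 3.** For geometrically spaced eigenvalues, $\Pi\ge(\log\kappa/(r-1))^{r-1}$. Thus the exponent $r-1$ in Table 1 is exact.

If $r=o(\log\kappa)$, then $C^r\Pi\le\kappa^{o(1)}$. If instead $r\ge c\log\kappa$ for a fixed $c>0$, choose a spectrum containing $r'=1+\lfloor\min\{c/2,1/400\}\log\kappa\rfloor$ geometrically spaced eigenvalues from $\lambda_1$ to $\lambda_r$. Applying (21) along them gives, for large $\kappa$,

$$K\ge140^{-r'}400^{r'-1}\mathcal L=\kappa^{\Omega(1)}\mathcal L,$$

provided $d$ is chosen at least this large.

## 5 Conclusion

Scalar stepsizes can reduce the dependence on the condition number in fixed-rank factorization and sensing from polynomial to polylogarithmic. For trajectories that stay near the solution, the optimal worst-case cost per digit of accuracy in matrix sensing is

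$$\prod_{i<r}\log(1+\lambda_i/\lambda_{i+1}),$$

up to a factor $C^r$. Stepsizes thus replace preconditioning at subpolynomial cost when $r=o(\log\kappa)$. Once $r$ is of order $\log\kappa$, a polynomial cost is unavoidable for such trajectories.

AdaMS obtains its scales from the singular values of the iterate, whereas Theorem 1 needs only the approximate locations of the Hessian's eigenvalue clusters. It remains open whether a secant rule, such as that of [1], can locate these clusters by itself and attain the same rate.
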